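# The Fewest Neurons in a Passive Neural Network for Quadratic Programming, With KWTA and Matching Applications

Claude

*Autonomous unpublished manuscript*

***Abstract*—The simplified dual neural network solves a strictly convex quadratic program with one neuron per inequality constraint. We ask how far this number can be lowered when the feasible set and the Hessian are fixed and the linear cost is the input. The answer is exact for passive networks, a class that contains the dual networks and allows nonsymmetric weights and arbitrary monotone activation functions. The minimum number of neurons (nonlinear elements) equals the least number of two-sided inequalities that describe the feasible set with the help of auxiliary variables. With rectifiers only, it equals the extension complexity. A globally convergent one-layer network with symmetric weights attains the minimum. For exact networks with $\kappa$ amplifiers and a continuous piecewise affine steady state, the lower bound survives on a face of codimension at most $\kappa$ of the feasible polytope. Among passive networks, k-winners-take-all (KWTA) on $n\ge3$ inputs needs exactly $n$ neurons, and ranking needs $\Theta(n\log n)$. Maximum weight matching on $N$ vertices needs $2^{\Omega(N)}$, even with integer weights of size $O(N^2)$ and an $\ell_1$ output error of $1/5$. In this last setting, a single amplifier makes the size polynomial.**

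***Index Terms*—Extension complexity, global stability, k-winners-take-all (KWTA), passivity, quadratic programming, recurrent neural networks.**

## I. Introduction

Analog networks have been used for constrained optimization since Dennis related quadratic programs to circuits of resistors, diodes, transformers, and sources [2]. After the work of Tank and Hopfield [3], many recurrent neural networks were designed for this purpose, and their size became a standard basis of comparison.

For a program with $n$ variables, $m$ equalities, and $p$ two-sided inequalities, the number of neurons has fallen in steps. The Lagrange network [4] has $n+m+4p$, the primal-dual network [5] has $n+m+2p$, and the dual network [6] has $m+p$. Liu and Wang [1] reached $p$ by eliminating the multipliers of the equalities, and derived a KWTA network with $n$ neurons. Later KWTA networks [7], [8] have one state variable, but they still contain $n$ activation elements.

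This paper asks where that sequence ends. The design of [1] makes equalities free, so it is natural to trade inequalities for equalities and auxiliary variables. The best such trade is measured by extension complexity [9]. However, a network need not be derived from any description of the feasible set, and it might do better by using nonsymmetric feedback or other activation functions. We show that it cannot do better unless it amplifies. Throughout, the feasible set $P$ and the Hessian are fixed, and only nonlinear elements count as neurons. The results are as follows.

1. Among passive networks, the minimum number of neurons is exactly the two-sided extension complexity $\beta(P)$ (Theorem 3). An explicit globally convergent network attains it. For polytopes, its error bound involves no condition number of the constraints (Theorems 1 and 2).
2. Suppose a network with arbitrary weights has $\kappa$ amplifiers and a continuous piecewise affine steady state, and is exact over a polytope for unbounded real inputs. Then it has at least $\beta(Q)$ neurons for some face $Q$ of codimension at most $\kappa$ (Theorem 4).
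3. For passive networks and 0/1 polytopes, a lower bound persists under bounded integer inputs and inexact outputs (Theorem 5). For matching this bound is exponential, and one amplifier removes it (Theorem 6).

The closest earlier result is that of Hertrich and Loho [10]. They showed that a monotone or input-convex feedforward network of rank-two maxout units that computes the optimal value over a polytope has size at least half the extension complexity. Their proof replaces each unit by linear inequalities, in topological order. Our networks output the optimizer, may have feedback and arbitrary monotone activations, and meet the lower bound exactly. Bruck and Goodman [11] gave size bounds for threshold networks on NP-hard problems under complexity assumptions, whereas ours are unconditional. Some restriction on the weights is necessary, because Kolman, Koreček, and Tiwary [12], and concurrent work cited there, give polynomial-size rectifier networks for the value of a maximum weight matching.

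The upper bound uses known ingredients. Our network is a continuous-time Douglas–Rachford method [13], and extended formulations have been used inside quadratic programs before, for example in [14]. The main contribution is the lower bounds. The first step of Lemma 2 is in the spirit of the Brezis–Haraux range theorem [15].

Section II introduces the network and the class with which it is compared. Section III proves convergence, and Section IV proves the lower bounds. Section V treats KWTA, ranking, and matching. Section VI closes the paper.

## II. Model Description

Consider the problem

$$\text{minimize}\ \ \tfrac12x^TWx-v^Tx\qquad\text{subject to}\ \ x\in P:=\{x: Ax=b,\ l\le Ex\le h\}.\tag{1}$$

Here $W\succ0$ and $P\neq\emptyset$ are fixed, $E$ has $p$ rows, and $v\in\mathbb R^n$ is the input. Bounds may be infinite. We write $\|x\|_W^2=x^TWx$, and $e$ denotes the all-ones vector. The symbol $\Delta$ denotes the difference of a quantity between two points.

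### A. A Lifted Dual Network

A *lift* of $P$ with $r$ rows is a representation

$$P=\{x_0+C\eta:\ l'\le F\eta\le h'\},\tag{2}$$

where $F$ has $r$ rows and $\eta$ has any dimension. Every description of $P$ by auxiliary variables, linear equations, and $r$ two-sided inequalities takes this form once the equations are solved.

Let $\beta(P)$ be the least number of rows in a lift. The least number when all rows are one-sided is the extension complexity $\mathrm{xc}(P)$. Clearly

$$\mathrm{xc}(P)/2\le\beta(P)\le\min\{\mathrm{xc}(P),\,p\}.$$

Neither quantity increases when $P$ is replaced by a face or an affine image.

We may assume $\ker C\cap\ker F=\{0\}$. The lifted cost has Hessian $C^TWC$, which is usually singular, so the network of [1] cannot be applied to it. Instead, fix $\gamma>0$ and put

$$G:=(\gamma C^TWC+F^TF)^{-1},\qquad K:=FGF^T.$$

Let $g$ clip the $i$th coordinate to $[l_i',h_i']$. The *lifted dual network* has $r$ neurons and is defined by:

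- state equation

$$\epsilon\frac{dz}{dt}=-Kz+(2K-I)g(z)+\gamma FGC^T(v-Wx_0)\tag{3}$$

- output equation

$$x=x_0+C\eta,\qquad \eta=G\big[F^T(2g(z)-z)+\gamma C^T(v-Wx_0)\big].\tag{4}$$

Since $K^2\preceq K$, the symmetric weight matrices $K$ and $2K-I$ have norm at most one.

*Remark 1:* Take $\gamma=1$ and no auxiliary variables, and let $H$ be the matrix $EME^T$ of [1]. Then $K=(I+H)^{-1}H$. Up to a shift of $z$, (3) is the Hopfield form of the simplified dual network with its right side multiplied by $(I+H)^{-1}$, the inverse of the Lyapunov matrix of [1]. Auxiliary variables give $K$ the eigenvalue one, which no finite $H$ produces.

**TABLE I. Number of neurons for problem (1)**

| Network | Neurons | Reference |
|---|---|---|
| Lagrange | $n+m+4p$ | [4] |
| Primal-dual | $n+m+2p$ | [5] |
| Dual | $m+p$ | [6] |
| Simplified dual | $p$ | [1] |
| Lifted dual | $\beta(P)\le p$ | Theorem 1 |
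| Any passive network | at least $\beta(P)$ | Theorem 3 |

The first four rows count state variables, as in [1]. In the simplified and lifted dual networks, each state variable has one nonlinear element.

### B. General Networks

The lower bounds use only steady states, so the dynamics are left unspecified. A *network with $r$ neurons* consists of:

- a finite-dimensional affine space $L$, the solution set of all its linear steady-state equations;
- affine maps $v,x:L\to\mathbb R^n$, the input and the output;
- affine maps $y,u:L\to\mathbb R^r$, the neuron signals;
- sets $\Gamma_1,\dots,\Gamma_r\subseteq\mathbb R^2$ that are *monotone*, meaning that $\Delta y_i\Delta u_i\ge0$ for any two points of $\Gamma_i$.

A *steady state* is a point of $L$ with $(y_i,u_i)\in\Gamma_i$ for all $i$. Linear units are free.

A neuron $y_i=g_i(z_i)$ with nondecreasing $g_i$ is described by $u_i=\lambda_iz_i$, where $\lambda_i>0$. If its slopes are at most one, we may instead use $u_i=\lambda_i(z_i-y_i)$. A *rectifier* is the latter description of $y_i=\max\{z_i,l_i'\}$, so that $y_i\ge l_i'$, $u_i\le0$, and $(y_i-l_i')u_i=0$.

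The network has *at most $\kappa$ amplifiers* if some affine map $\theta:L\to\mathbb R^\kappa$ satisfies

$$\Delta v^T\Delta x+\|\Delta\theta\|^2\ \ge\ \Delta y^T\Delta u\qquad\text{for all pairs of points of }L.\tag{5}$$

It is *passive* if $\kappa=0$ is possible. Every network satisfies (5) for some $\kappa$. The least such $\kappa$ is the number of negative eigenvalues of the form $\Delta v^T\Delta x-\Delta y^T\Delta u$.

In circuit terms, resistors, transformers, gyrators, and constant sources are free, and each controlled source or negative resistor adds at most one to $\kappa$. Negative resistors inside a block that is passive as a whole, as in [16], add nothing. Two families of passive networks are important.

First, suppose the steady-state equations are the Karush–Kuhn–Tucker (KKT) conditions of (1) over a lift:

$$C^T(Wx-v)+F^Tu=0,\quad x=x_0+C\eta,\quad y=F\eta,\quad y=g(y+u).\tag{6}$$

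The linear equations give $\Delta v^T\Delta x-\Delta y^T\Delta u=\|\Delta x\|_W^2\ge0$. This covers the dual and simplified dual networks and, by Lemma 1 below, network (3).

Second, consider a Hopfield network

$$\dot z=-Dz+Ty+Bv+b_0,\qquad y_i=g_i(z_i),\qquad x=B^Ty+x_0,$$

with $D$ positive diagonal and $g_i$ nondecreasing. With $u=Dz$, we get $\Delta v^T\Delta x-\Delta y^T\Delta u=-\Delta y^TT\Delta y$. Hence the network is passive if $T+T^T\preceq0$. For symmetric $T$, this is exactly the condition for absolute stability [17].

A network *solves* (1) if every $v$ is the input of some steady state whose output is the solution of (1). We also need a weaker task. Let $P$ be a polytope, and let $\mathcal N_P(a)$ be the cone of vectors maximized over $P$ at the vertex $a$. A network *selects over $P$* if, for each vertex $a$, there is a vector $v_a$ such that every

$$v\in V_a:=v_a+\mathcal N_P(a)$$

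is the input of some steady state with output $a$. Thus the best vertex must be reported only when it wins by a margin. Solving (1) implies selecting, with $v_a=Wa$.

## III. Convergence Analysis

For a state $z$ of (3), put

$$y=g(z),\qquad u=(z-y)/\gamma,\qquad \rho=F\eta-y.$$

Then (3) reads $\epsilon\dot z=\rho$.

*Lemma 1:* The equilibria of (3) are the points $y+\gamma u$ obtained from solutions of (6). They exist, and their output is the solution $x^*$ of (1). Any two states with the same input satisfy

$$\Delta z^T\Delta\rho\le-\gamma\|\Delta x\|_W^2-\|\Delta\rho\|^2.\tag{7}$$

*Proof:* Since $2g(z)-z=y-\gamma u$, the formula for $\eta$ in (4) is equivalent to

$$\gamma C^T(Wx-v)+F^T(\gamma u+\rho)=0.\tag{8}$$

Also, $u$ is normal to the box $[l',h']$ at $y$, which is the last condition of (6). So $\rho=0$ gives (6). Conversely, given a solution of (6), the state $z=y+\gamma u$ has $g(z)=y$, and $\eta$ solves the nonsingular system in (4), so $\rho=0$.

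The lifted problem is convex and has linear constraints. Its optimal points are the feasible $\eta$ that map to $x^*$. Hence (6) is solvable and forces $x=x^*$.

Subtract (8) for two states and multiply by $\Delta\eta^T$. Using $F\eta=y+\rho$, we obtain

$$\gamma\|\Delta x\|_W^2+(\Delta y+\Delta\rho)^T(\gamma\Delta u+\Delta\rho)=0.$$

Now (7) follows from $\Delta z=\Delta y+\gamma\Delta u$ and $\Delta y^T\Delta u\ge0$. □

*Theorem 1:* For any lift, the lifted dual network is Lyapunov stable, and every trajectory converges to an equilibrium. For every equilibrium $z^*$ and all $t>0$,

$$\gamma\|x(t)-x^*\|_W^2\le\|z(0)-z^*\|^2\sqrt{\epsilon/(2t)}.\tag{9}$$

*Proof:* The vector field is globally Lipschitz. By (7), the distance between any two trajectories is nonincreasing, which gives stability and boundedness. Comparing $z(t+s)$ with $z(t)$ and letting $s\to0$ shows that $\|\rho(t)\|$ is nonincreasing.

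Let $d_0=\|z(0)-z^*\|$. Applying (7) to $z(t)$ and $z^*$ and integrating gives $\int_0^t\|\rho\|^2\le\epsilon d_0^2/2$. Hence $\|\rho(t)\|\le d_0\sqrt{\epsilon/(2t)}$.

Every limit point is therefore an equilibrium. The distance to such a point is nonincreasing, so the trajectory converges to it. Finally, (7) gives $\gamma\|x-x^*\|_W^2\le\|z-z^*\|\,\|\rho\|$, which proves (9). □

A smallest lift might be badly conditioned. The next theorem shows that this does not affect the bound.

*Theorem 2:* Let $P$ be a polytope with diameter $D>0$ in the norm $\|\cdot\|_W$. There are a lift with $\beta(P)$ rows, a value of $\gamma$, and an initial state such that, for every $v$ and all $t>0$,

$$\|x(t)-x^*\|_W^2\le\beta(P)\Big(\frac D2+\|W^{-1}v-x^*\|_W\Big)^2\sqrt{\frac{\epsilon}{2t}}.$$

*Proof:* In a smallest lift, choose a feasible preimage of each vertex of $P$. Replace $l_i'$ and $h_i'$ by the minimum and maximum of $(F\eta)_i$ over these preimages. The result is still a lift, and every bound is attained. No row has $l_i'=h_i'$, since such a row could be eliminated. Scale the rows so that $h_i'-l_i'=1$. Take $\gamma=D^{-2}$ and $z(0)=(l'+h')/2$.

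Let $\sigma=\|W^{-1}v-x^*\|_W$. For any feasible $\eta$ with image $x$, (6) gives

$$\sum_i u_i^*\big(y_i^*-(F\eta)_i\big)=(v-Wx^*)^T(x^*-x)\le\sigma D.$$

Every term on the left is nonnegative. If $u_i^*\ne0$, then $y_i^*$ lies at one bound, and we may choose $(F\eta)_i$ at the other. Thus $|u_i^*|\le\sigma D$, and $|z_i(0)-z_i^*|\le\frac12+\sigma/D$. Substituting in (9) proves the claim. □

As an example, the constraint $\|x\|_1\le1$ takes $2^{n-1}$ rows in the form (1). It has the lift $x=\eta'-\eta''$ with $\eta',\eta''\ge0$ and $e^T(\eta'+\eta'')=1$. For $n=20$ and any $W$, network (3) therefore needs 40 neurons in place of 524,288.

## IV. Complexity Analysis

### A. Passive Networks

The following lemma extracts a lift from the steady states of a network.

*Lemma 2:* Let a network with $r$ neurons satisfy (5). Let $P$ be a nonempty polyhedron contained in the convex hull of its steady-state outputs. Suppose that $x$ and $\theta$ are bounded on a set $\mathcal T$ of steady states, and that

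$$\sup_{\mathcal T}\ v^T(\bar x-x)=+\infty\qquad\text{for every }\bar x\notin P.\tag{10}$$

Then $r\ge\beta(P)$. If all neurons are rectifiers, then $r\ge\mathrm{xc}(P)$.

*Proof:* Call the signals $y_i$ and $u_i$ *partners*. Let $\mathcal S$ be the set of all steady states. For each of the $2r$ signals $s$, impose on $L$ the bounds

- $s\le\sup_{\mathcal S}s$, if the partner of $s$ is unbounded above on $\mathcal T$;
- $s\ge\inf_{\mathcal S}s$, if the partner of $s$ is unbounded below on $\mathcal T$.

Infinite bounds are omitted. The resulting polyhedron $Z$ contains $\mathcal S$, so $x(Z)\supseteq P$.

*Step 1: $x(Z)\subseteq P$.* Take $\xi\in Z$, $\xi^0\in\mathcal S$, and $0<\lambda\le1$, and put $\bar\xi=(1-\lambda)\xi+\lambda\xi^0$. Bars denote values at $\bar\xi$.

If the partner of $s$ is unbounded above on $\mathcal T$, then some steady state has $s\ge\bar s$. This is clear if $\sup_{\mathcal S}s$ is infinite or attained. Otherwise $s(\xi^0)$, and hence $\bar s$, lies strictly below the supremum. The corresponding statement holds for lower bounds.

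We claim that $(y_i-\bar y_i)(u_i-\bar u_i)$ is bounded below on $\mathcal T$. Consider the states of $\mathcal T$ with $y_i<\bar y_i$ and $u_i>\bar u_i$.

- If $u_i$ is unbounded above on $\mathcal T$, fix a steady state with $y_i'\ge\bar y_i$. Monotonicity gives $u_i\le u_i'$ on the states considered.
- If $y_i$ is unbounded below on $\mathcal T$, fix a steady state with $u_i''\le\bar u_i$. Monotonicity gives $y_i\ge y_i''$ on the states considered.

In every case, both factors are bounded on these states. The states with $y_i>\bar y_i$ and $u_i<\bar u_i$ are treated by exchanging $y_i$ and $u_i$. On all other states the product is nonnegative. This proves the claim.

By (5), it follows that $(v-\bar v)^T(x-\bar x)$ is bounded below on $\mathcal T$. Since $x$ is bounded there, $v^T(\bar x-x)$ is bounded above, and (10) gives $\bar x\in P$. Letting $\lambda\to0$ shows that $x(\xi)\in P$.

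*Step 2: each neuron needs only one row.* Let $B$ be a bounded box containing $x(\mathcal T)$. Call an imposed bound *removable* if its signal is unbounded on $\mathcal T$.

The slack of a removable bound is unbounded above on the polyhedron $Z\cap x^{-1}(B)$. It therefore increases strictly along some recession direction of that polyhedron. Along such a direction, $x$ is constant and no slack decreases. Let $d$ be the sum of these directions over all removable bounds.

Any point of $L$ that satisfies the other bounds is moved into $Z$ by adding a large multiple of $d$, and its output does not change. Hence the other bounds alone define a lift of $P$.

A bound remains on $s$ only if $s$ is bounded on $\mathcal T$ and its partner is not. This holds for at most one signal of each neuron, so $r\ge\beta(P)$. For a rectifier, $y_i$ is bounded below and $u_i$ is bounded above, so each signal received at most one bound. The remaining rows are then one-sided, and $r\ge\mathrm{xc}(P)$. □

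*Theorem 3:* The least number of neurons in a passive network that solves (1) is $\beta(P)$. If all neurons must be rectifiers, it is $\mathrm{xc}(P)$. When $P$ is a polytope, the same two numbers are the minima for selection over $P$. All these minima are attained by the globally convergent network (3).

*Proof:* The upper bounds follow from Lemma 1 and Theorem 1. For rectifiers, use a smallest one-sided lift with every row written as a lower bound.

For the lower bounds, write

$$P=\{x: w_j^Tx\le w_j^Ta_j\ \text{for all }j\}\tag{11}$$

with finitely many $j$ and with $a_j\in P$. If $P$ is a polytope, take the $a_j$ to be vertices. For problem (1), put $v_a=Wa$ for all $a\in P$.

For either task and every $t\ge0$, the input $v_{a_j}+tw_j$ has a steady state with output $a_j$. Let $\mathcal T$ consist of these states. If $\bar x\notin P$, then $w_j^T(\bar x-a_j)>0$ for some $j$, so (10) holds. The outputs include every point of $P$ in the first task and every vertex in the second. Lemma 2 applies with $\kappa=0$. □

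In particular, the minimum does not depend on $W$. Nonsymmetric passive feedback saves no neuron, and no monotone activation function is better than the clipping function of [1].

### B. Networks With Amplifiers

A network *selects regularly* over a polytope if the required steady states can be chosen as $\xi(v)$ for a continuous piecewise affine map $\xi:\mathbb R^n\to L$. This means that $\xi$ is continuous and agrees at each point with one of finitely many affine maps. Such a map is Lipschitz and is eventually affine along every ray.

Regularity is automatic if each $\Gamma_i$ is a finite union of closed segments and rays and each input has exactly one steady state. Indeed, the steady states then form finitely many polyhedra, each of which is the graph of an affine map. Feedforward rectifier networks are an example.

*Lemma 3:* Let a network with $r$ neurons satisfy (5) and select regularly over $P$ through $\xi$. Let $Q$ be the face of $P$ that maximizes a vector $w$. There is a direction $d$ of $L$ such that, for each $v$, the point $\xi(v+tw)-td$ is independent of $t$ for large $t$. Moreover:

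(a) some network with $r$ neurons and at most $\kappa$ amplifiers selects regularly over $Q$;

(b) if $\theta$ is not constant along $d$, then $\kappa-1$ amplifiers suffice in (a).

*Proof:* The eventual slope $d$ of $t\mapsto\xi(v+tw)$ does not depend on $v$, because $\xi$ is Lipschitz. Let $\xi_1(v)$ be the eventual value of $\xi(v+tw)-td$.

The map $\xi_1$ is a pointwise limit of uniformly Lipschitz maps, so it is continuous. If $\alpha$ is the affine piece of $\xi$ that is eventually used along $v+tw$, then $\xi_1(v)=\alpha(v)$. Hence $\xi_1$ is piecewise affine. Also, $\xi_1(v+sw)=\xi_1(v)+sd$ for all real $s$.

For a vertex $a$ of $Q$, put $V_a'=v_a+\mathcal N_Q(a)$. If $v\in V_a'$, then $v+tw\in V_a$ for all large $t$. So along $d$ the input changes by $w$ and the output is constant. It follows that $\xi_1(v)$ has input $v$ and output $a$.

For $v,v'\in\bigcup_aV_a'$ and large $t$,

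$$\xi_1(v)-\xi_1(v')=\xi(v+tw)-\xi(v'+tw),$$

which is a difference of steady states. Therefore the values of $(y_i,u_i)$ at the points $\xi_1(v)$, $v\in\bigcup_aV_a'$, form a monotone set $\Gamma_i'$. Replacing $\Gamma_i$ by $\Gamma_i'$ proves (a).

For (b), suppose that a component $\theta_j$ has slope $c\ne0$ along $d$. Define

$$L'=\{(\zeta,\tau)\in L\times\mathbb R:\ \theta_j(\zeta)=0,\ w^Tx(\zeta)=\textstyle\max_Pw^Tx\}.$$

Give $(\zeta,\tau)$ the input $v(\zeta)+\tau w$ and the other signals of $\zeta$, and keep the sets $\Gamma_i'$. On $L'$ we have $w^T\Delta x=0$ and $\Delta\theta_j=0$. Thus (5) holds with $\theta_j$ deleted.

Put $\tau(v)=\theta_j(\xi_1(v))/c$ and

$$\xi_2(v)=\big(\xi_1(v-\tau(v)w),\ \tau(v)\big).$$

Each $V_a'$ is invariant under translation by multiples of $w$. So for $v\in V_a'$, the point $\xi_2(v)$ lies in $L'$ and is a steady state with input $v$ and output $a$. Composing $\xi_2$ with an affine projection onto $L'$ gives the required piecewise affine map. □

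*Theorem 4:* If a network with $r$ neurons and at most $\kappa$ amplifiers selects regularly over a polytope $P$, then $r\ge\beta(Q)$ for some nonempty face $Q$ with $\dim Q\ge\dim P-\kappa$.

*Proof:* We use induction on $\kappa$. Choose (11) so that each $w_j$ is maximized on a facet or on all of $P$. Let $d_j$ be the direction that Lemma 3 associates with $w_j$.

If $\theta$ is constant along every $d_j$, as it is when $\kappa=0$, then $\theta$ is bounded on

$$\mathcal T=\{\xi(v_{a_j}+tw_j): t\ge0,\ \text{all }j\}.$$

Lemma 2 then gives $r\ge\beta(P)$. Otherwise, Lemma 3(b) gives a network with $r$ neurons and at most $\kappa-1$ amplifiers for a face of codimension at most one. The induction hypothesis applied to that face completes the proof. □

### C. Bounded Inputs and Inexact Outputs

The preceding arguments use arbitrarily large inputs. For passive networks this can be avoided.

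Let $\emptyset\ne X\subseteq\{0,1\}^n$, let $R$ be a positive integer, and let $0<\delta\le1$. Call a network *$(R,\delta)$-accurate for $X$* if the following holds. Whenever an integer vector $v$ with $\|v\|_\infty\le R+1$ has a unique maximizer $a$ in $X$, some steady state has input $v$ and satisfies $\|x-a\|_1\le\delta$.

*Theorem 5:* If a passive network with $r$ neurons is $(R,\delta)$-accurate for $X$, then there is a polytope $P'\supseteq X$ such that

$$\mathrm{xc}(P')\le8(3r+2n)^2(R+2)+6n+1$$

and

$$\max_{P'}w^Tx\le\max_Xw^Tx+2\delta+\frac{7(n+2)}R\qquad\text{for all }w\in\{0,1\}^n.$$

*Proof:* The form $\Delta v^T\Delta x-\Delta y^T\Delta u$ is positive semidefinite and has rank at most $2(n+r)$. Write it as a sum of that many squares of linear forms. For each form, add a neuron whose two signals both equal it. We now have $r'\le3r+2n$ neurons, and

$$\Delta v^T\Delta x=\Delta y^T\Delta u\quad\text{on }L.\tag{12}$$

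For each $a\in X$, choose an accurate steady state $\xi_a$ with input $2a-e$. For each $w\in\{0,1\}^n$, choose a maximizer $a_w\in X$ and an accurate steady state $\xi_w^*$ with input $Rw+2a_w-e$. The unique maximizers of these inputs are $a$ and $a_w$. Call all these states *test states*.

Fix one of the $\xi_a$, with input $v^0$ and output $x^0$. Shift $y$ and $u$ so that they vanish there. By (12), $y^Tu=(v-v^0)^T(x-x^0)$ on $L$. In particular, $y^Tu\le2(n+2)$ at every $\xi_a$.

For any two test states, $\Delta v^T\Delta x\le\Omega:=(R+2)(n+2)$, and every term $\Delta y_i\Delta u_i$ in (12) is nonnegative. The test values of $(y_i,u_i)$ form a chain in the coordinatewise order. Comparing its two ends shows that its bounding rectangle has area at most $\Omega$.

Divide this rectangle into a uniform $J\times J$ grid, where $J=r'(R+2)$. The chain is covered by at most $2J-1$ cells, each containing a point of the chain. Let $(y_{ij},u_{ij})$ list the corners of these cells, of which there are at most $8J$. For every point $(y_i^*,u_i^*)$ of the chain,

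$$(y_i^*-y_{ij})(u_i^*-u_{ij})\ge-\Omega/J.\tag{13}$$

Indeed, $(y_i^*,u_i^*)$ is comparable with a chain point in the cell of that corner. So if the two factors have opposite signs, one of them is at most the corresponding side of a cell in absolute value. The other is at most the other side of the rectangle.

Let $P'$ be the set of $x'\in[0,1]^n$ for which there are a point of $L$ and numbers $\lambda_{ij}\ge0$ with

$$\|v\|_\infty\le1,\qquad\|x'-x\|_1\le\delta,\qquad\sum_{i,j}\lambda_{ij}y_{ij}u_{ij}\le2(n+2),$$

$$\sum_j\lambda_{ij}\,(1,y_{ij},u_{ij})=(1,y_i,u_i)\quad\text{for every }i.$$

The $\ell_1$ ball has a lift with $2n$ inequalities, so this system has at most $8Jr'+6n+1$ inequalities.

Bilinear interpolation writes any point of a cell as a convex combination of its corners, with $\sum_j\lambda_{ij}y_{ij}u_{ij}=y_iu_i$. Applying this at $\xi_a$ shows that $X\subseteq P'$.

Now take any solution of the system, and let stars denote values at $\xi_w^*$. Multiply (13) by $\lambda_{ij}$, sum, and use (12):

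$$\begin{aligned}-(n+2)&\le(y^*-y)^T(u^*-u)-y^Tu+\sum_{i,j}\lambda_{ij}y_{ij}u_{ij}\\&\le(v^*-v)^T(x^*-x)-(v-v^0)^T(x-x^0)+2(n+2)\\&=(v^*-v^0)^T(x^*-x)-(v-v^0)^T(x^*-x^0)+2(n+2).\end{aligned}$$

The vectors $v^*-v^0-Rw$ and $v-v^0$ have $\ell_\infty$ norm at most 2. The vectors $x^*-x$ and $x^*-x^0$ have $\ell_1$ norm at most $n+2$. Hence $Rw^T(x-x^*)\le7(n+2)$. Replacing $x$ by $x'$ and $x^*$ by $a_w$ costs at most $2\delta$ in the objective. □

## V. KWTA and Related Applications

### A. KWTA Networks

A *KWTA network with resolution $\mu>0$* outputs the indicator of the $k$ largest inputs whenever the $k$th and $(k+1)$st largest differ by at least $\mu$. Nothing is required for other inputs.

This is selection, with $v_a=\mu a$, over the hypersimplex

$$P_{n,k}=\{x\in[0,1]^n:e^Tx=k\}.$$

As in [1], it is achieved by solving (1) with $W=\mu I$.

*Corollary 1:* For $n\ge3$ and $0<k<n$, the smallest passive KWTA network has exactly $n$ neurons, at every resolution. If only rectifiers are allowed, the minimum is:

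- $n$, for $k=1$ or $k=n-1$;
- 6, for $(n,k)=(4,2)$;
- 9, for $(n,k)=(5,2)$ or $(5,3)$;
- $2n$, in all other cases.

*Proof:* Clearly $\beta(P_{n,k})\le n$. In a lift of a polytope, $\ker F\subseteq\ker C$, so the polytope is an affine image of $\mathrm{range}(F)\cap[l',h']$.

Suppose a lift has at most $n-1=\dim P_{n,k}$ rows. Then $F$ has $n-1$ independent rows and this affine map is injective, so $P_{n,k}$ is a parallelotope. That is impossible, since $P_{n,k}$ has a triangular face. Thus $\beta(P_{n,k})=n$.

The listed numbers are the values of $\mathrm{xc}(P_{n,k})$. The first is the case of a simplex, and the others are due to Grande, Padrol, and Sanyal [18, Theorem 1.1]. Apply Theorem 3. □

*Remark 2:* The KWTA network of [1] is therefore optimal among passive networks. Building each of its clipping functions from two rectifiers is also optimal for $2\le k\le n-2$, with two exceptions up to the symmetry $k\leftrightarrow n-k$. These exceptions, $(5,2)$ and $(4,2)$, happen to be the parameters of Examples 1 and 2 in [1].

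### B. Ranking Networks

A ranking network outputs the ranks of its inputs whenever they are pairwise at least $\mu$ apart. This is selection over the permutahedron.

Applied directly, the design of [1] needs $2^{n-1}-1$ neurons, and the assignment formulation [19] needs $n^2$. Goemans [20] proved that the permutahedron has extension complexity $\Theta(n\log n)$. Theorem 3 gives the following.

*Corollary 2:* The smallest passive ranking network has $\Theta(n\log n)$ neurons. The same order holds for solving (1) over the permutahedron.

### C. Matching Networks

Let $X_N$ be the set of incidence vectors of matchings in the complete graph on $N$ vertices. Put $n=\binom N2$ and $\mathcal M_N=\operatorname{conv}X_N$. Rothvoss [21] proved that $\mathrm{xc}(\mathcal M_N)\ge2^{cN}$ for all $N\ge2$, with an absolute constant $c>0$. By Theorem 3, every passive network that selects over $\mathcal M_N$ has $2^{\Omega(N)}$ neurons.

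*Corollary 3:* If a network with $r$ neurons and at most $\kappa\le N/2-1$ amplifiers selects regularly over $\mathcal M_N$, then

$$2r\ge2^{c\lfloor N/(\kappa+1)\rfloor}.$$

In particular, such networks have polynomial size only if they have $\Omega(N/\log N)$ amplifiers.

*Proof:* Put $N'=\lfloor N/(\kappa+1)\rfloor$, and choose $\kappa+1$ disjoint cliques of size $N'$. Setting all other edges to zero gives a face that is a product of $\kappa+1$ copies of $\mathcal M_{N'}$.

Restrict to this face by Lemma 3(a), and apply Theorem 4. A face of the product with codimension at most $\kappa$ retains one whole factor, so it projects onto $\mathcal M_{N'}$. Hence $r\ge\beta(\mathcal M_{N'})\ge2^{cN'}/2$. □

*Remark 3:* With enough amplifiers, polynomial size is possible. The maximum matching weight $f(v)$ is computed by a feedforward rectifier network of polynomial size [12, Corollary 1.3]. With $e_j$ the $j$th unit vector, the outputs $x_j=f(v+e_j)-f(v)$ then select regularly, with $v_a=2a-e$.

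When inputs are bounded integers and a small error is allowed, the dependence on $\kappa$ is much more abrupt.

*Theorem 6:* Let $R=70N^2$.

(a) Every passive network that is $(R,1/5)$-accurate for $X_N$ has $2^{\Omega(N)}$ neurons.

(b) For every $\delta\in(0,1]$, some feedforward rectifier network with one amplifier is $(R,\delta)$-accurate for $X_N$. Its number of neurons is polynomial in $N$ and independent of $\delta$.

*Proof:* (a) For a vertex set $U$, let $x(U)$ be the sum of $x$ over the edges inside $U$. Braun and Pokutta [22, Theorem 3.1] proved the following for fixed $0<\varepsilon<1$ and even $N$. If a polytope contains all perfect matchings and satisfies

$$x(U)\le(|U|-1+\varepsilon)/2\quad\text{for all }U\text{ of odd size},$$

then its extension complexity is $2^{\Omega(N)}$.

For $N\ge4$, the error in Theorem 5 is at most $2/5+1/20=0.45$. So $P'$ satisfies these conditions with $\varepsilon=0.9$. For odd $N$, first project out the edges at one vertex. Since $\mathrm{xc}(P')$ is polynomial in $r$ and $N$, the claim follows.

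(b) We pass the whole answer through one scalar signal. For integers $s$ and $t$, the expression

$$\max\{s-t+1,0\}-\max\{s-t,0\}$$

is the indicator of $s\ge t$. It converts the inputs to bits, and it also simulates Boolean gates.

Maximum weight matching is solvable in polynomial time [23], so it has Boolean circuits of polynomial size. Hence a first feedforward stage of polynomial size computes the integer $\sigma=\sum_j2^{j-1}a_j$, where $a$ is the optimal matching. A second stage, whose only input is $\sigma$, recovers $q=a$ by extracting the bits from the highest down, as in [24]. Set

$$x=q+\alpha v,\qquad\alpha=\frac{\delta}{n(R+1)}.$$

This network is $(R,\delta)$-accurate.

It remains to verify (5). Consider a feedforward rectifier stage with input $\pi$ and output $\pi'$. On its linear equations, $z_i$ is an affine function of $\pi,y_1,\dots,y_{i-1}$. With $u_i=\lambda_i(z_i-y_i)$,

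$$\Delta y_i\Delta u_i\le\tfrac{\lambda_i}2\big((\Delta z_i)^2-(\Delta y_i)^2\big).$$

Choose the $\lambda_i$ from the last neuron to the first, each large enough to absorb the multiples of $(\Delta y_i)^2$ that arise from later neurons and from the output. This gives a constant $\Lambda>0$ with

$$\|\Delta\pi'\|^2+\Delta y^T\Delta u\le\Lambda\|\Delta\pi\|^2.$$

Rescaling the $\lambda_i$ separately in the two stages, we obtain, for some $\Lambda'>0$,

$$(\Delta y^T\Delta u)_{\text{first}}\le\tfrac\alpha2\|\Delta v\|^2,\qquad(\Delta y^T\Delta u)_{\text{second}}\le\Lambda'(\Delta\sigma)^2-\tfrac1{2\alpha}\|\Delta q\|^2.$$

On the other hand,

$$\Delta v^T\Delta x\ge\tfrac\alpha2\|\Delta v\|^2-\tfrac1{2\alpha}\|\Delta q\|^2.$$

Together these give (5) with the single signal $\theta=\sqrt{\Lambda'}\,\sigma$. □

Part (a) applies to all the Hopfield networks of Section II with $T+T^T\preceq0$, whatever their hidden neurons and nondecreasing activation functions. The network in part (b) relies on very large gain and precision. It shows that passivity cannot be weakened in part (a), and it is not meant as a practical design.

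## VI. Concluding Remarks

For a fixed feasible set and Hessian, the reduction in neuron count that led to the simplified dual network ends, among passive networks, at $\beta(P)$. A one-layer symmetric network attains this number and is globally convergent. The KWTA network of [1] already attains it for $n\ge3$. For exact networks with a continuous piecewise affine steady state, each amplifier weakens the lower bound by at most one passage to a facet.

The results allow arbitrary real weights. They do not provide an algorithm for finding a smallest lift, and they do not minimize the number of connections. The number of amplifiers needed for regular selection of matchings with polynomially many neurons also remains to be determined; Corollary 3 gives only the lower bound $\Omega(N/\log N)$.
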